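# On horizons that are too long: MPC without terminal conditions for a dynamic non-holonomic robot in a corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a differential-drive robot with bounded turning rate, acceleration in $[-b,a]$ with $0<b\le a$, and no speed limit. It moves in a straight corridor parallel to its target orientation and is controlled by Model Predictive Control (MPC) without terminal conditions, using the usual tailored quartic stage cost. We ask whether enlarging the prediction horizon can destroy stability on the viability kernel for good. If $b=a$, every sufficiently long horizon stabilizes the entire kernel. If $b<a$, no sufficiently long horizon does: from every sufficiently distant rest state, the closed loop remains feasible but oscillates, and the ratio of consecutive amplitudes tends to $a/b$. If the corridor is narrower than an explicit critical width and $a-b>0$ is small, the globally stabilizing horizons form a nonempty bounded set. Its supremum is asymptotic to $3\Gamma/(a-b)$ as $b\uparrow a$, where $\Gamma$ is the speed lost in turning around.

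## 1. Introduction

Differential-drive robots are a standard test for MPC without terminal conditions, since quadratic stage costs can fail to stabilize them whatever the horizon (Müller and Worthmann, 2017). Stage costs with mixed exponents remove this obstruction (Worthmann et al., 2016; Coron et al., 2020). Their design has since been extended to general kinematic vehicles (Rosenfelder et al., 2023) and to dynamic extensions (Krendelsberger et al., 2026), with local stability guarantees.

The general theory gives *lower* bounds on the horizon. Cost controllability yields stability for all sufficiently long horizons (Reble and Allgöwer, 2012), and under state constraints it does so on suitable compact subsets of the viability kernel (Boccia et al., 2014; Esterhuizen et al., 2021). Perez et al. (2026) enlarge the certified region by weighting the tail of the prediction. Stability is known not to be monotone in the horizon, see the survey by Köhler et al. (2024), but under global cost controllability it returns once the horizon is long enough.

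Rußwurm et al. (2021) considered a four-dimensional robot with possibly unequal acceleration bounds in front of one wall. They determined the viability kernel and obtained stability on compact convex subsets. Their simulations suggest that the required horizon grows with the initial speed, and they left several walls for future work.

We put this robot between two parallel walls and ask whether there can be an *upper* bound on the horizons that stabilize the whole kernel. There can, and we determine it asymptotically for narrow corridors and nearly equal acceleration bounds. We are not aware of an earlier example of this kind. Both halves of the result concern arbitrarily large states, which the stability theorems for this robot do not reach.

The mechanism is as follows. A distant robot accelerates towards the target, overshoots, and must brake because it is too fast to turn between the walls. If it then backs up, the bounds $a$ and $b$ exchange roles and their effects cancel over two swings. If it turns around, it always accelerates at the larger rate and brakes at the smaller one. Turning takes time, so in a narrow corridor only a far-sighted controller chooses it.

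Section 2 recalls the robot and the MPC scheme. Section 3 determines the viability kernel and estimates the cost of turning around. Section 4 states the main theorem and treats states of moderate size. Section 5 analyses large swings and completes the proof. Section 6 concludes.

## 2. Recap on the Robot and the MPC Scheme

We use the model of Rußwurm et al. (2021), with state $x=(p,y,\theta,v)\in\mathbb R^2\times\mathbb S^1\times\mathbb R$:
$$\dot p=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=u_1,\qquad \dot v=u_2. \tag{1}$$
A trajectory is *feasible* if its input is measurable and
$$|u_1|\le\omega,\qquad -b\le u_2\le a,\qquad |y|\le D/2. \tag{2}$$
The viability kernel $\mathcal A$ consists of the initial states of feasible trajectories on $[0,\infty)$. With $\theta$ represented in $[-\pi,\pi]$, their stage cost is
$$\ell(x,u)=p^4+y^2+\theta^4+v^4+u_1^4+u_2^4 .$$
Changing the signs of $p,y,v,u_2$ exchanges $a$ and $b$, so we assume $0<b\le a$. The robot is in *forward gear* if $v>0$ and in *reverse gear* if $v<0$. Its braking rate $\beta$ is $b$ in forward gear and $a$ otherwise.

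Let $V_T(x)$ be the infimum of $\int_0^T\ell\,dt$ over feasible trajectories from $x$. For $x\in\mathcal A$ and finite $T$ it is attained, since (1) is control-affine with linear growth, the input set is compact and convex, the state constraint is closed, and $\ell$ is convex in $u$.

**Algorithm 1 (MPC).** Given a time shift $\delta>0$, a horizon $T>\delta$ and $x\in\mathcal A$:

1. Choose any minimizer $(x^\star,u^\star)$ for $V_T(x)$.
2. Apply $u^\star$ on $[0,\delta)$.
3. Replace $x$ by $x^+:=x^\star(\delta)$ and repeat.

**Definition 1.** A horizon is *globally stabilizing* if the origin is asymptotically stable and every closed-loop solution starting in $\mathcal A$ exists for all time and converges to it. A solution *swings up* if it crosses $p=0$ infinitely often and the maxima $R_k$ of $|p|$ between consecutive crossings satisfy $R_k\to\infty$ and $R_{k+1}/R_k\to a/b$.

We fix $a,\omega,D,\delta>0$ and $b_0\in(0,a)$, and let $b$ range over $[b_0,a]$. Unless stated otherwise, positive constants $c,C$ and $O$-terms depend only on the fixed data. The horizon is taken sufficiently large, uniformly in $b$. Along feasible trajectories,
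$$0\le \ell-p^4-v^4\le C. \tag{3}$$

## 3. Viability Kernel for the Vehicle in a Corridor

Put $t_*=\pi/(2\omega)$, and let $\phi\in[0,\pi/2]$ be the angle between the heading and the corridor axis. To *align* means to turn at full rate to the nearest heading in $\{0,\pi\}$, braking fully as long as $v\ne0$. This takes time $\phi/\omega\le t_*$.

**Proposition 1.** *A state with $|y|\le D/2$ belongs to $\mathcal A$ if and only if*
$$y\operatorname{sgn}(v\sin\theta)+\int_0^{\phi/\omega}(|v|-\beta t)_+\sin(\phi-\omega t)\,dt\le \frac D2 .$$
*This holds whenever a feasible trajectory of duration $t_*$ starts there, and aligning is then feasible. In particular, Algorithm 1 is recursively feasible on $\mathcal A$ for $T\ge\delta+t_*$.*

*Proof.* For any input and $t<\min\{\phi/\omega,|v|/\beta\}$, both $v(t)$ and $\sin\theta(t)$ keep their signs. Moreover, $|v(t)|\ge|v|-\beta t$ and $|\sin\theta(t)|\ge\sin(\phi-\omega t)$. The integral is therefore a lower bound on the displacement towards the wall. Aligning attains it, and afterwards $u_1=0$ keeps $y$ constant. ∎

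The walls make the robot a double integrator up to a bounded error. Define
$$\kappa=\omega D+at_*,\qquad \xi=\dot p=v\cos\theta,\qquad \sigma=\operatorname{sgn}(\xi)\,(|v|-\kappa)_+ .$$

**Lemma 1.**

(a) *Along a feasible trajectory of duration at least $2t_*$, the function $\sigma$ is $a$-Lipschitz, and*
$$|\xi-\sigma|\le\kappa,\qquad |\sigma|\le|\xi|,\qquad \phi^2|v|\le C .$$

(b) *Let $x\in\mathcal A$, and let $\psi$ be $a$-Lipschitz with $\psi(0)=\sigma(x)$. Some feasible trajectory from $x$ satisfies $|\xi(t)-\psi(t)|\le C+(a-b)t$.*

*Proof.* (a) The trajectory extends by $t_*$ in at least one time direction. If $|v|>at_*$, the estimate in Proposition 1 gives $D\ge(|v|-at_*)(1-\cos\phi)/\omega$. Hence $|v|-|\xi|=|v|(1-\cos\phi)\le\kappa$ at all times. In particular, $\xi$ cannot vanish while $|v|>\kappa$. All assertions follow.

(b) Align, and then use $u_1=0$ and $\dot\xi=(b/a)\dot\psi$. ∎

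**Definition 2.** A *turn* is a trajectory on some interval $[0,\tau]$ that is feasible for $b=a$ and has $\theta(0)=0$, $\theta(\tau)=\pi$. Its *loss* is $a\tau-v(0)-v(\tau)$. Let $\Gamma=\Gamma(a,\omega,D)$ be the infimum of all losses.

The loss compares a turn with reversing the velocity by driving straight at full thrust.

**Proposition 2.** *Let $D_c=(\pi-2)a/\omega^2$. If $D\ge D_c$, then $\Gamma=-\omega(D-D_c)$. If $D<D_c$, then*
$$0<\frac{2\omega}{\pi}(D_c-D)\le\Gamma\le\frac{\pi a}{\omega}.$$

*Proof.* Turning on the spot gives $\Gamma\le\pi a/\omega$. Extend a turn of loss $\gamma$ to all times by straight driving, with $u_2=-a$ before it and $u_2=a$ after it. Then, for some $t_m$,
$$v(t)\ge\max\{v(0)-at,\ v(\tau)-a(\tau-t)\}=a|t-t_m|-\gamma/2 .$$
Shift time so that $\cos\theta(0)=0$. On $(-t_*,t_*)$ the sign of $\sin\theta$ is constant and $|\sin\theta(t)|\ge\cos\omega t$. Thus $I=\int_{-t_*}^{t_*}|\sin\theta|\,dt$ lies in $[2/\omega,\pi/\omega]$, and
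$$D\ge\int_{-t_*}^{t_*}v|\sin\theta|\,dt\ge a\int_{-t_*}^{t_*}|t-t_m|\cos\omega t\,dt-\frac{\gamma I}2\ge D_c-\frac{\gamma I}2 .$$
Here we used that the last integral is smallest for $t_m=0$. Both lower bounds follow. For $D\ge D_c$, the turn $\theta=\pi/2+\omega t$, $v=a|t|+\omega(D-D_c)/2$ on $[-t_*,t_*]$ runs from wall to wall and attains the bound. ∎

## 4. MPC: Closed-Loop Stability

The behaviour of the closed loop is decided by comparing $\Gamma$ with
$$\rho:=\frac{(a-b)T}{3}.$$

**Theorem 1.** *For every $\eta>0$ there are $T_0,\rho_0>0$ such that the following holds for all $T\ge T_0$ and $b\in[b_0,a]$.*

(i) *If $b=a$ or $\rho\le\Gamma-\eta$, then $T$ is globally stabilizing.*

(ii) *If $b<a$ and $\rho\ge\Gamma+\eta$, then every closed-loop solution starting in $\mathcal A$ with sufficiently large $v>0$ swings up.*

(iii) *If $\rho\ge\rho_0$, then so does every solution starting at rest in the corridor with sufficiently large $|p|$.*

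*The thresholds on the initial state may depend on $T$ and $b$.*

Together with Proposition 2, this gives the following.

**Corollary 1.**

(a) *For each $b<a$, the set of globally stabilizing horizons is bounded.*

(b) *If $D<D_c$ and $a-b>0$ is sufficiently small, this set is nonempty. Its supremum $T_{\max}$ satisfies $(a-b)T_{\max}\to3\Gamma$ as $b\uparrow a$.*

(c) *If $D>D_c$, there is $T_0$, independent of $b\in[b_0,a]$, such that a horizon $T\ge T_0$ is globally stabilizing if and only if $b=a$.*

**Remark 1.** For the values $a=\omega=2$ used by Rußwurm et al. (2021), the critical width is $D_c\approx0.57$. There is no conflict with stability on compact sets: by Lemma 3 below, the diverging initial states recede to infinity as $T\to\infty$.

We measure the size of a state by the energy $E=a|p|+\sigma^2/2$, familiar from the saturated double integrator. Put $\ell^\star(x)=\ell(x,0)$. We begin with three estimates on the value function.

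**Lemma 2.** *Let $x\in\mathcal A$.*

(a) *$V_\infty(x)\le C(1+E)^{9/2}$.*

(b) *All states with $\ell^\star\le c$ lie in $\mathcal A$ and satisfy $V_\infty\le C\ell^\star$.*

(c) *With $P=|p|+|p^\star(T)|$ and $N=1+|v|+|v^\star(T)|$,*
$$V_T(x^+)-V_T(x)\le\delta\big(p^\star(T)^4-p^4\big)+C(P+N)^3N. \tag{4}$$

*Proof.* (a) Align, stop, and drive to rest at $p=0$. Then correct $y$ and $\theta$ by one transverse move and turns on the spot. The duration and the speed are $O(\sqrt{1+E})$, and $|p|=O(1+E)$ throughout.

(b) Let $r=\ell^\star(x)^{1/4}>0$ be small. The constant input $(-\theta,-v)$ leads in unit time to $\theta=v=0$, $|p|\le2r$, $|y|\le2r^2$. Turn on the spot to $\theta=r$, drive the signed distance $-y/\sin r$, turn back, and drive to $p=0$. Each move takes unit time with inputs $O(r)$, so the cost is $O(r^4)$.

(c) By Proposition 1, $x^\star(T-t_*)\in\mathcal A$. Follow $x^\star$ on $[\delta,T-t_*]$ and continue feasibly until $T+\delta$. On both the new and the discarded piece, $\ell=p^\star(T)^4+O((P+N)^3N)$ by (3). On $[0,\delta]$ the same holds with $p$ in place of $p^\star(T)$. ∎

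The next lemma is the known cost-controllability argument (Reble and Allgöwer, 2012; Coron et al., 2020; Rußwurm et al., 2021). We include it because we need uniformity in $b$.

**Lemma 3.** *Given $E_1$, for all sufficiently large $T$ the origin is asymptotically stable and attracts $\{x\in\mathcal A:E\le E_1\}$.*

*Proof.* Let $B$ bound $V_\infty$ on this set, and let $x\in\mathcal A$ satisfy $V_T(x)\le B$. Lemma 2(b) gives $V_T(x)\le C_B\ell^\star(x)$. Young's inequality gives $|\frac d{dt}\ell^\star|\le C\ell$, and hence $\ell^\star(x)\le C\int_0^\delta\ell\,dt$ along the minimizer.

At some $t\in[\delta,T]$ we have $\ell^\star(x^\star(t))\le V_T(x)/(T-\delta)$. Continuing from there by Lemma 2(b),
$$V_T(x^+)\le V_T(x)-\int_0^\delta\ell\,dt+\frac{C\,V_T(x)}{T-\delta}\le(1-c_B)V_T(x)$$
for large $T$. Since $\ell^\star\le CV_T(x)$ on the whole sampling interval, the claim follows. ∎

We now cover a region that grows with the horizon. In case (i) of Theorem 1, Proposition 2 gives
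$$\rho\le\pi a/\omega. \tag{5}$$

**Lemma 4.** *For every $M>0$ there is $E_1$ such that, for large $T$ satisfying (5), every closed-loop solution with $E_1\le E(x(0))\le MT^2$ has a sampling time at which $E\le E(x(0))-1$.*

*Proof.* Otherwise there are counterexamples with $T_n\to\infty$, $b_n\to a$ and $\lambda_n^2:=E(x_n(0))\to\infty$. We may assume $T_n/\lambda_n\to h\in(0,\infty]$. Rescale time and speed by $\lambda_n$, and $p$ by $\lambda_n^2$. By Lemma 1(a) and the Arzelà–Ascoli theorem, a subsequence of the rescaled pairs $(p_n,\sigma_n)$ converges locally uniformly to some $(q,\dot q)$ with
$$|\ddot q|\le a,\qquad \bar E(s):=a|q(s)|+\dot q(s)^2/2\ \ge\ 1=\bar E(0)\quad(s\ge0). \tag{6}$$

*Case $h=\infty$.* Functions on $[0,1]$ whose second derivatives are bounded by $a$ and which tend to zero in $L^4$ tend to zero in $C^1$. By Lemma 1(a), a feasible arc of duration $\lambda_n$ and cost $o(\lambda_n^9)$ therefore has $E=o(\lambda_n^2)$ throughout.

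Consider minimizers from any states with $E=O(\lambda_n^2)$. Their costs are $O(\lambda_n^9)$ by Lemma 2(a). Since $T_n/\lambda_n\to\infty$, each contains an arc as above. By the optimality principle and Lemma 2(a), the cost remaining from the start of that arc is $o(\lambda_n^9)$. Applying the observation to the final arc gives $E(x^\star(T_n))=o(\lambda_n^2)$.

Now sum (4) along the closed loop up to time $\lambda_ns$ and divide by $\lambda_n^9$. In the limit, $\int_0^sq^4\le C$ for every $s$. The same observation yields $\bar E(s)\to0$, contradicting (6).

*Case $h<\infty$.* For $z\in\mathbb R^2$ let
$$W(z)=\min\Big\{\int_0^h\zeta^4\,dt:\ |\ddot\zeta|\le a,\ (\zeta,\dot\zeta)(0)=z\Big\}.$$
By strict convexity and compactness, the minimizer $\zeta_z$ is unique and depends continuously on $z$.

Suppose that the rescaled $(p,\sigma)$ of some viable states tend to $z$. Every limit of their rescaled minimizers is admissible for $W(z)$ by Lemma 1(a). Conversely, $\zeta_z$ is a limit of rescaled feasible trajectories by Lemma 1(b). The cost terms other than $p^4$ contribute $O(\lambda_n^5)$. Hence
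$$\lambda_n^{-9}V_{T_n}\to W(z),\qquad \lambda_n^{-2}p^\star(T_n)\to\zeta_z(h).$$
As the sequence of states was arbitrary, the convergence is uniform on bounded sets. Summing (4) gives, for $z(s)=(q(s),\dot q(s))$,
$$W(z(s))-W(z(0))\le\int_0^s\big(\zeta_{z(t)}(h)^4-q(t)^4\big)\,dt. \tag{7}$$

For $\zeta=\zeta_z$ put $\mu(t)=4\int_t^h(s-t)\zeta(s)^3\,ds$. Varying $\ddot\zeta$ shows that $\mu\ddot\zeta=-a|\mu|$ almost everywhere. Since the minimizer is unique, $W$ is $C^1$ with $\nabla W=(-\dot\mu(0),\mu(0))$ (Danskin's theorem). The function $\zeta^4-\dot\mu\dot\zeta-a|\mu|$ has derivative zero, so
$$\zeta_z(h)^4-z_1^4=z_2\,\partial_1W-a|\partial_2W| .$$
Thus (7) reads $\int_0^s(\ddot q\,\partial_2W+a|\partial_2W|)\,dt\le0$. The integrand is nonnegative, and therefore
$$\ddot q=-a\operatorname{sgn}\partial_2W\quad\text{a.e. where }\partial_2W\ne0. \tag{8}$$

We claim that $\partial_2W(z)>0$ if $z_1,z_2\ge0$ and $z\neq0$. Differentiation shows that
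$$F:=\mu\dot\zeta-\dot\mu\zeta=\int_t^h(a|\mu|+4\zeta^4)\,ds,$$
so $F\ge0$ and $F(0)>0$. If $\mu(0)\le0$, this forces $\dot\mu(0)<0$. Let $t_1\le h$ be the first zero of $\dot\mu$. On $(0,t_1]$ we have $\mu<0$ and hence $\ddot\zeta=a$. Then $F(t_1)=\mu(t_1)\dot\zeta(t_1)<0$, which is impossible. This proves the claim. By symmetry, $\partial_2W<0$ on the opposite quadrant.

By (8), $\dot{\bar E}=\dot q\,(a\operatorname{sgn}q+\ddot q)$ vanishes where $q\dot q>0$, and it is nonpositive elsewhere. So $\bar E\equiv1$ by (6). Together with (8), this gives $\ddot q=-a\operatorname{sgn}q$ almost everywhere, and $q$ crosses zero from below with $\dot q=\sqrt2$. Shortly before the crossing, $\partial_2W>0$ by continuity. There (8) gives $\ddot q=-a$ although $q<0$, a contradiction. ∎

## 5. MPC: Behaviour Far from the Origin

The lemmas of this section use the stage cost only through (3). They therefore remain valid under the reflection $(p,\theta,u_1)\mapsto(-p,\pi-\theta,-u_1)$, and we use their mirror images without comment.

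### 5.1 Braking and accelerating

Put $K=100a$.

**Lemma 5.** *Let $x\in\mathcal A$ with $|v|\ge KT$, $\xi>0$ and $p\ge-|v|T/10$. Then*
$$|v^+|\le|v|-\beta\delta+1/|v| . \tag{9}$$
*Consequently, suppose that the closed loop has $p\ge0$, $\xi>0$ and $|v|=w\ge3KT$ at a time $s$. Then there is a first later sampling time $s'$ with $|v|\le2KT$, and*
$$\beta p(s')\le\beta p(s)+w^2/2+Cw. \tag{10}$$

*Proof.* Write $w(t)=|v^\star(t)|$, $w_0=|v|$ and $d=w(\delta)-w_0+\beta\delta\ge0$. Let $r(t)=(w_0-\beta t)/w(t)$ on $[0,\delta]$ and $r(t)=r(\delta)$ afterwards. Since $\dot w\ge-\beta$, the function $r$ is nonincreasing, and $r(0)=1$.

Consider the trajectory with heading $\theta^\star$ and speed $\tilde v=rv^\star$. Its input is admissible. Its lateral position
$$\tilde y(t)=r(t)y^\star(t)-\int_0^t\dot r\,y^\star\,ds$$
is a convex combination of values of $y^\star$. Hence it is feasible.

On $[0,T]$ we have $|w-w_0|\le0.01w_0$, $\xi^\star\ge0.98w_0$ and $r\ge0.98$. So $\tilde p\ge-w_0T/10$ throughout, and $\tilde p\ge w_0T/3$ on $[T/2,T]$. The difference $\Delta=p^\star-\tilde p$ is nonnegative and nondecreasing. Since $1-r(\delta)=d/w(\delta)$, we have $\Delta(T/2)\ge dT/4$. Optimality, (3) and $|\tilde v|\le|v^\star|$ give
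$$CT\ge\int_0^T(p^{\star4}-\tilde p^4)\,dt\ge4\int_0^T\tilde p^3\Delta\,dt\ge2T\Delta(T/2)(w_0T)^3\Big(\frac1{27}-\frac1{1000}\Big).$$
Hence $d\le Cw_0^{-3}T^{-4}$, which proves (9).

By (9), the time $s'$ is reached in $O(w)$ steps. In each of them, $\beta p+v^2/2$ increases by at most $C$. The initial partial step contributes $O(w)$. This proves (10). ∎

**Lemma 6.** *Let $x\in\mathcal A$ with $v>\kappa+a\delta$, $\xi<0$ and $p\ge T(v+T)^{3/2}$. Then $v^+\ge v+a\delta-Cv^{-1/2}$.*

*Proof.* Put $d=v+a\delta-v^+$ and $\bar p(t)=p-vt-at^2/2$. Then $p^\star(t)\ge\bar p(t)+d(t-\delta)_+$. Aligning takes time $O(v^{-1/2})$ by Lemma 1(a). Aligning and then applying $u_2=a$ thus gives a feasible trajectory with $0\le\tilde p-\bar p\le Cv^{-1/2}(1+t)$. All these positions lie in $[p/2,2p]$. Optimality yields
$$c\,d\,p^3T^2\le Cv^{-1/2}p^3T^2+CT(v+T)^4 ,$$
and $p^3\ge(v+T)^{9/2}$ completes the proof. ∎

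### 5.2 The choice of gear

At low speed the robot can turn, and its minimizers may be complicated. Instead of describing them, we extract from the value function a quantity that decreases at a known rate. Define
$$G(x)=\frac2T\Big[\Big(\frac{V_T(x)}T\Big)^{1/4}-p\Big]+\frac{aT}3,\qquad \langle f\rangle=\frac2{T^2}\int_0^T(T-t)f(t)\,dt .$$
Note that $\langle1\rangle=1$ and $\langle(a-b)t\rangle=\rho$.

**Lemma 7.** *There is a constant $M_0\ge1$ with the following property. Let $x\in\mathcal A$, $p\ge M_0T^2$, $|v|\le4KT$, and put $\varepsilon=1+T^3/p+\min\{\rho,|v|\}$.*

(a) *$G(x)=\inf\langle\xi(t)+at\rangle+O(T^3/p)$, where the infimum is over feasible trajectories from $x$. Moreover, $\sigma-\kappa-CT^3/p\le G(x)\le\sigma+C\varepsilon$.*

(b) *$G(x^+)-G(x)\le-a\delta+C\sqrt{\varepsilon/T}$.*

(c) *If $v>0$, $\sigma>0$ and $p\ge T^3$, then $G(x^+)-G(x)\le-b\delta+CT^{-1/2}$.*

*Proof.* Every feasible trajectory from $x$ has $p(t)-p=O(T^2)$ and $v(t)=O(T)$ on $[0,T]$. Its cost $J$ therefore satisfies $J/T=p^4+2p^3T\langle\xi\rangle+O(p^2T^4)$. For $M_0$ large,
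$$(J/T)^{1/4}=p+\tfrac T2\langle\xi\rangle+O(T^4/p).$$
This proves the formula in (a). It also shows that $x^\star$ attains the infimum up to $O(T^3/p)$.

By Lemma 1(a), every feasible trajectory has $\xi(t)\ge\sigma-at-\kappa$. Some feasible trajectory has $\xi(t)\le\sigma-at+C\varepsilon$. If $\rho\le|v|$, take the one from Lemma 1(b). Otherwise align, stop, turn on the spot to $\theta=\pi$, and apply $u_2=a$. This proves the rest of (a).

Next, use (4), the concavity of the fourth root, and $p^+-p=\delta\sigma+O(1)$ to obtain
$$G(x^+)-G(x)\le\frac{2\delta}{T^2}\int_0^T(\xi^\star(t)-\sigma)\,dt+\frac CT\Big(1+\frac{T^3}p\Big). \tag{11}$$
The function $f=\xi^\star-(\sigma-at)+\kappa$ satisfies $0\le f\le CT$ and $\langle f\rangle\le C\varepsilon$. Splitting off a final interval of length at most $s$ gives
$$\int_0^Tf\,dt\le\frac{T^2}{2s}\langle f\rangle+CTs\qquad(s>0).$$
Take $s=\sqrt{\varepsilon T}$ and insert the result into (11). This proves (b).

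For (c), replace $\sigma-at$ by $m(t)=\min\{\sigma-bt,\ a(\sigma/b-t)\}$. In forward gear, $\sigma(t)\ge\sigma-bt$ until time $\sigma/b$, so every feasible trajectory has $\xi\ge m-\kappa$. The stop-and-turn maneuver above, with full braking, has $\xi\le m+C$. The argument for (b) now applies with $\varepsilon$ replaced by $1$, and $m(t)\le\sigma-bt$. ∎

A *halt* is a sampling time at which $|\sigma|\le a\delta$. The sign of $\sigma$ cannot change without a halt.

Fix a large speed $S$. For a halt $t'$ with $p>0$, let $t_0$ be the last earlier and $t_1$ the first later sampling time with $|v|\ge S$. The robot *arrives forwards* if $t_0$ exists, $t_0\ge t_*$, $v(t_0)>0$ and $\xi(t_0)>0$.

**Lemma 8.** *Given $\eta>0$, choose first $S$ and then $T$ sufficiently large. Let $t'$ be a halt with $p\ge T^{7/2}$. Then $t_1$ exists, $t_1-t'\le CS$, and $\xi(t_1)<0$. Moreover:*

(a) *If $\rho\ge6S$, then $v(t_1)>0$.*

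(b) *If the robot arrives forwards and $\rho\ge\Gamma+\eta$, then $v(t_1)>0$.*

(c) *If the robot arrives forwards and $\rho\le\Gamma-\eta$, then $v(t_1)<0$.*

*Proof.* Here $o(1)$ refers to $T\to\infty$ with $\eta$ and $S$ fixed, uniformly in $b$ and in the solution. While $|v|\le S+a\delta$ and $p\ge T^{7/2}/2$, Lemma 7 shows that $|G|\le CS$ and that $G$ drops by at least $a\delta-o(1)$ per step. Such a stretch therefore lasts at most $CS$ and changes $p$ by at most $CS^2$. So $t_1$ exists, $t_1-t'\le CS$, and
$$G(x(t_1))+a(t_1-t)\le G(x(t))+o(1) \tag{12}$$
for $t=t'$, and for $t=t_0$ if $t_0$ exists. Taking $t=t'$ gives $G(x(t_1))\le C$, with $C$ independent of $S$. By Lemma 7(a), $\xi(t_1)<0$ for large $S$.

Write $w_i=|v(t_i)|\in[S,S+a\delta]$. If $v(t_1)<0$, every trajectory from $x(t_1)$ has $|v(t)|\le\max\{w_1+bt,\ at-w_1\}$. Lemma 7(a) then gives
$$G(x(t_1))\ge-w_1+\big\langle\min\{(a-b)t,\,2S\}\big\rangle-o(1). \tag{13}$$

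(a) The minimum in (13) equals $2S$ for $t\ge T/9$, so its average exceeds $3S/2$. For large $S$, (13) contradicts $G(x(t_1))\le C$.

In (b) and (c) we may now assume $\rho\le6S$, so that $a-b=o(1)$.

(b) Fix a turn of loss at most $\Gamma+\eta/2$ before choosing $S$. Multiplying its positions and speeds by $b/a$ makes it feasible for (2).

From $x(t_0)$, apply $u_2=-b$ until the initial speed of this scaled turn is reached. Meanwhile, align and move to its initial lateral position. For the latter, use $u_1=\pm s$ for one time unit and $u_1=\mp s$ for another. As $s$ ranges over $[0,\min\{\omega,1\}]$, the lateral motion is monotone in time, and for large $S$ its size takes every value in $[0,D]$. Then execute the scaled turn and drive straight with $u_2=a$.

After a time bounded independently of $T$, this trajectory has $\xi+at\le w_0+\Gamma+\eta/2+o(1)$. The initial interval has weight $o(1)$ in $\langle\cdot\rangle$. Hence
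$$G(x(t_0))\le w_0+\Gamma+\eta/2+o(1).$$
Suppose that $v(t_1)<0$. Then $a(t_1-t_0)\ge w_0+w_1$. If $2S\ge3(\Gamma+\eta)$, the minimum in (13) is at least $3(\Gamma+\eta)t/T$, whose average is $\Gamma+\eta$. Now (12) gives $\eta\le\eta/2+o(1)$, a contradiction.

(c) Aligning from $x(t_0)$ and keeping $u_2=-b$ gives $\xi\le w_0-bt$. Thus $G(x(t_0))\le w_0+\rho+o(1)$. Every trajectory from $x(t_1)$ has $\xi\ge-w_1-at$, so $G(x(t_1))\ge-w_1-o(1)$.

Suppose that $v(t_1)>0$. We extend the closed-loop arc on $[t_0,t_1]$ to a turn by aligning forwards in time at $t_1$ and backwards in time at $t_0$. The latter is feasible by Proposition 1 with $b=a$. Indeed, time reversal together with $\theta\mapsto\theta+\pi$ preserves that system, and the closed loop has a feasible past of length $t_*$. Both extensions take time $O(S^{-1/2})$, so
$$a(t_1-t_0)\ge w_0+w_1+\Gamma-CS^{-1/2}.$$
Then (12) gives $\Gamma\le\rho+CS^{-1/2}+o(1)$, a contradiction. ∎

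### 5.3 Proof of Theorem 1(i)

It suffices to find $M$, independent of $T$ and $b$, such that every closed-loop solution has a sampling time with $E\le MT^2$. Repeated use of Lemma 4 then leads to $E\le E_1$, and Lemma 3 gives stability and convergence.

Let $Z=\{x\in\mathcal A: p\ge M_1T^2,\ |v|\le4KT\}$. By (5), $\varepsilon\le C+T/M_1$ on $Z$. Fix $M_1\ge M_0$ so large that, for large $T$, Lemma 7 gives $|G-\sigma|\le KT/8$ and $G(x^+)-G(x)\le-a\delta/2$ on $Z$. If $s\le t$ are sampling times and all samples in $[s,t]$ lie in $Z$, then
$$\sigma(t)\le\sigma(s)+KT/4-a(t-s)/2. \tag{14}$$
If also $p(s),p(t)\ge T^3$, then $\varepsilon\le C$ at both times, and
$$\sigma(t)\le\sigma(s)+C. \tag{15}$$

Suppose that $E>MT^2$ at all sampling times. For large $M$, every sample with $|v|\le4KT$ lies in $Z$ or its mirror image. The constants below do not depend on $M$.

There is a halt. Otherwise, say, $\sigma>a\delta$ at all samples, and $p\to\infty$. By Lemma 5 the speed falls to $2KT$ at some sample with $p>0$. Then (14) forces $\sigma$ to become negative, a contradiction.

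*One swing.* Consider a halt with $p=R>0$. By (14), within time $CT$ there is a first sampling time $s_1$ with $\sigma\le-2KT$. Up to that time, $p=R+O(T^2)$. While $p\ge0$, (14) bounds every later excursion above $-2KT$ by $-7KT/4$ at the samples. The robot therefore reaches $p=0$ at some time $s_2$ without changing gear after $s_1$.

Its rates of acceleration and braking are $(g,\beta)=(a,b)$ in forward gear and $(g,\beta)=(b,a)$ in reverse gear. The speed $w=|v(s_2)|$ satisfies $w\ge\sqrt M\,T$, because $E\le w^2$ at the next sample.

On $[s_2-T/20,s_2]$ the speed lies in $[0.9w,1.1w]$. So this interval begins after $s_1$, and $p\le|v|T/10$ on it. By (9), the speed decreases from sample to sample there. At the first sample in the interval, we thus have $|v|\ge w-a\delta$ and $p\ge wT/40$. By Lemma 1(a), $gp+\sigma^2/2$ is nonincreasing on $[s_1,s_2]$. It follows that
$$w^2/2\le gR-gwT/40+C(w+T^2).$$
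After $s_2$, (10) and (14) lead to a next halt, at a distance $R'$ with
$$\beta R'\le w^2/2+C(w+T^2).$$
For large $M$ and $T$, the term $gwT/40$ dominates both errors, and $R'\le Cw^2$. Therefore
$$R'+cT\sqrt{R'}\le\frac g\beta\,R. \tag{16}$$

*Successive swings.* Iteration gives halts at distances $R_0,R_1,\ldots\ge M_1T^2$. Consider the swing from $R_k$ to $R_{k+1}$.

- If $b=a$ or the swing is in reverse gear, (16) gives $R_{k+1}\le R_k-1$.
- If it is in forward gear and $R_{k+1}\le T^{7/2}$, then (16) and $b/a\ge1-C/T$ give
$$R_k\ge R_{k+1}+\sqrt{R_{k+1}}\,(cT-CT^{3/4})\ge R_{k+1}+1 .$$
- In the remaining case, $\rho\le\Gamma-\eta$ and the robot arrives forwards at a distance above $T^{7/2}$. By Lemma 8(c), it leaves in reverse gear. For large $S$, (15) keeps $\sigma$ away from zero until $|\sigma|\ge2KT$. So the next swing is in reverse gear, and (16) gives $R_{k+2}\le(b/a)R_{k+1}-1\le R_k-1$.

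Thus every $R_k$ is followed by a term smaller by at least $1$. This contradicts positivity. ∎

### 5.4 Proof of Theorem 1(ii) and (iii)

Choose $S$ as in Lemma 8, with $6S\ge\Gamma+\eta$, and so large that Lemma 6 gives $v^+\ge v+a\delta/2$ for $v\ge S$. Fix a sufficiently large $T$ and $b<a$ with $\rho\ge\Gamma+\eta$. From now on, $O$-terms may depend on $S$ and $T$.

*Inward motion.* Suppose that $v\ge S$, $\xi<0$ and $p\ge0$ at a sample, and that $H=ap+v^2/2$ is large there. Since $ap+\sigma^2/2$ does not increase during inward motion, the speed remains $O(\sqrt H)$.

Lemma 6 applies as long as $p\ge T(v+T)^{3/2}$. This lasts for $O(\sqrt H)$ steps, and each step lowers $ap+v^2/2$ by at most $O(H^{1/4})$. When the condition first fails, we have $0\le p=O(H^{3/4})$, and hence $\sigma^2/2=H+O(H^{3/4})$. Since $|\frac d{dt}\sigma^2/2|\le a|\dot p|$, the robot reaches $p=0$ in forward gear with
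$$v^2/2=H+O(H^{3/4}). \tag{17}$$

*Outward motion.* Suppose that $\xi>0$, $p=p_0\ge0$ and $v=w$ at some time, with $w$ large. Until the next halt, $bp+\sigma^2/2$ is nondecreasing. Together with (10), this gives $bp=bp_0+w^2/2+O(w)$ at the first sample with $v\le2KT$.

From then until the next halt, (9) keeps the sampled speed at most $2KT$. By Lemma 7(a) and (c), $G$ is bounded and drops by at least $b\delta/2$ per step. So the halt occurs within bounded time. The robot arrives forwards, at a distance $R'$ with
$$bR'=bp_0+w^2/2+O(w). \tag{18}$$

*Iteration.* If the initial forward speed is large, (17) and (18) lead to a forward arrival at a large distance $R_0$. By Lemma 8(b), the robot leaves inwards in forward gear from the distance $R_0+O(1)$. Applying (17), (18) and Lemma 8(b) repeatedly gives
$$R_{k+1}=\frac ab\,R_k+O(R_k^{3/4}).$$
For large $R_0$, it follows that $R_k\to\infty$ and $R_{k+1}/R_k\to a/b$. The maxima of $|p|$ between crossings are $R_k+O(1)$. This proves (ii).

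For (iii), take $\rho_0=6S$. If the robot starts at rest, time $0$ is a halt. By Lemma 8(a), a distant robot leaves inwards in forward gear, and the same iteration applies. ∎

## 6. Conclusion

For the dynamic robot in a corridor, all sufficiently long horizons stabilize the whole viability kernel exactly when the two acceleration bounds agree. With slightly unequal bounds and a width below $(\pi-2)a/\omega^2$, global stability holds on a long interval of horizons and is lost for good at $T\sim3\Gamma/(a-b)$. Recursive feasibility is not affected. The loss occurs because a far-sighted controller turns the robot around to use its stronger acceleration.

The constant $T_0$ comes from a compactness argument and is not explicit. Theorem 1 does not cover shorter horizons or, for $b<a$, the band $|\rho-\Gamma|<\eta$. The exact value of $\Gamma$ for $D<D_c$ and corridors in other directions remain to be studied.

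## References

Boccia, A., Grüne, L., and Worthmann, K. (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 72, 14–21.

Coron, J.-M., Grüne, L., and Worthmann, K. (2020). Model predictive control, cost controllability, and homogeneity. *SIAM Journal on Control and Optimization*, 58(5). arXiv:1906.05112.

Esterhuizen, W., Worthmann, K., and Streif, S. (2021). Recursive feasibility of continuous-time model predictive control without stabilising constraints. *IEEE Control Systems Letters*, 5(1).

Köhler, J., Müller, M.A., and Allgöwer, F. (2024). Analysis and design of model predictive control frameworks for dynamic operation – An overview. *Annual Reviews in Control*, 57. arXiv:2307.03004.

Krendelsberger, E.F.P., Krauspenhaar, J., Bold, L., Rosenfelder, M., Eberhard, P., Ebel, H., and Worthmann, K. (2026). Model predictive control: Systematic design tailored to nonholonomic systems. arXiv:2610.29728.

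Müller, M.A. and Worthmann, K. (2017). Quadratic costs do not always work in MPC. *Automatica*, 82.

Perez, M., Sanchez, I., Fele, F., and Limon, D. (2026). On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017.

Reble, M. and Allgöwer, F. (2012). Unconstrained model predictive control and suboptimality estimates for nonlinear continuous-time systems. *Automatica*, 48(8).

Rosenfelder, M., Ebel, H., Krauspenhaar, J., and Eberhard, P. (2023). Model predictive control of non-holonomic systems: Beyond differential-drive vehicles. *Automatica*, 152. arXiv:2205.11400.

Rußwurm, F., Esterhuizen, W., Worthmann, K., and Streif, S. (2021). On MPC without terminal conditions for dynamic non-holonomic robots. arXiv preprint, February 2021.

Worthmann, K., Mehrez, M.W., Zanon, M., Mann, G.K.I., Gosine, R.G., and Diehl, M. (2016). Model predictive control of nonholonomic mobile robots without stabilizing constraints and costs. *IEEE Transactions on Control Systems Technology*, 24(4).
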